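# A Topological Dichotomy for the Weisfeiler-Leman Hierarchy on Graph Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing Graph Neural Networks (GNNs) cannot tell apart two covers of equal degree of a connected base graph. Stronger architectures are measured against the $k$-dimensional Weisfeiler-Leman tests, $k$-WL. We determine how this hierarchy behaves on the covers of every finite connected graph. There are only two possibilities, and the universal cover decides between them. Either $2$-WL identifies every connected cover, or each level is strictly stronger than the previous one and some covers on $n$ nodes need dimension $\Omega(n)$. In the second case we embed all connected cubic graphs into the covers of the base, and obtain exponentially many covers that linear dimension cannot separate. We also show that the largest dimension at girth $g$ is $n2^{-\Theta(g)}$, for $g$ up to a small multiple of $\log n$. In particular, there are cubic graphs of logarithmic girth and dimension at least $n^{0.99}$.

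## 1 Introduction

A message passing GNN is at most as powerful as colour refinement, the one-dimensional WL test [21, 26]. Bamberger [3] observed that this makes covering spaces a source of hard inputs, and built from them the super-exponentially large GraphCovers dataset. That paper leaves open how the higher order tests perform on such covers.

We answer this question for every base graph. The answer depends on one local configuration. The *core* of a graph is what remains after repeatedly deleting vertices of degree at most one. A *fork* is a core vertex with at least three core neighbours, two of which have the same stable colour. Our main theorem is the following; the remaining terms are defined in Section 2.1.

**Theorem 1.1.** *Let $G$ be a finite connected graph with universal cover $T$. The following are equivalent.*

- *(a) $G$ has a fork.*
- *(b) Some automorphism of $T$ fixes both ends of a core edge and moves a core vertex.*
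- *(c) Some finite connected cover of $G$ is not identified by $2$-WL.*
- *(d) For every $k\ge2$, two finite connected covers of $G$ are distinguished by $k$-WL but not by $(k-1)$-WL.*
- *(e) There is an $\varepsilon>0$ such that, for all large $d$, some connected degree $d$ cover of $G$ has WL dimension at least $\varepsilon d$.*

Thus the worst-case dimension is either at most $2$ or linear, and one run of colour refinement on the base tells us which. In a GraphCovers base all colours are distinct, so $2$-WL solves that dataset in every degree. On the other hand, $K_{2,3}$, two triangles joined by an edge, and all regular graphs of degree at least three have forks.

The case without forks is a routine argument. Our contribution is the other case, where we prove more.

**Theorem 1.2.** *Let $G$ be a finite connected graph with a fork. There is a constant $C$ such that, for all $g\ge3$ and $d\ge C^g$:*

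- *at least $2^{d/C^g}$ pairwise non-isomorphic connected degree $d$ covers of $G$, all of girth at least $g$, are indistinguishable by $\lceil d/C^g\rceil$-WL;*
- *every connected degree $d$ cover of $G$ of girth at least $g$ has WL dimension at most $Cd/2^{g/C}$.*

Taking $G=K_{\Delta+1}$ gives, for all $\Delta\ge3$ and $\delta>0$, connected $\Delta$-regular graphs on $n$ vertices with girth $\Omega(\log n)$ and dimension at least $n^{1-\delta}$.

The proof has two steps. A symmetric version of Leighton's Theorem turns a fork into an involution of a finite cover. This involution then lets us encode an arbitrary cubic graph as a cover, in a way that forgets how the edges around each vertex were ordered.

### 1.1 Related work

**Coverings:** Leighton [18] proved that finite graphs with the same universal cover have a common finite cover. Our Lemma 2.7 is an equivariant form of Woodhouse's proof by gluing stars [25]. Condition (b) is a form of non-discreteness of $\mathrm{Aut}(T)$, for which Bass and Tits gave criteria [5]. Finite groups acting on quotients of trees are studied in the theory of tree lattices [4, 8]. Klavík and Klavíková [15] recently proved a P versus NP-complete dichotomy for deciding whether a graph covers a fixed base. That result concerns recognising covers, whereas ours concerns telling them apart.

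**GNN expressiveness:** Higher order GNNs are designed to match levels of the WL hierarchy [20, 21]. The first level is well understood: the graphs it identifies are classified [1, 14], and its relation to universal covers has been quantified [17]. Cai, Fürer and Immerman (CFI) [7] proved a linear lower bound on the dimension of cubic graphs, and the exact threshold for their construction is a treewidth [9, 22]. Variants based on sparse linear systems appear in [2, 12]. We use these constructions as inputs. They are made of fixed gadgets that contain short cycles, and they do not allow the universal cover to be prescribed. We know of no earlier lower bound for the covers of an arbitrary given base, or for regular graphs of logarithmic girth.

## 2 From forks to symmetric covers

### 2.1 Definitions

All graphs are simple, and finite except for universal covers.

**Definition 2.1.** A *dart* is an oriented edge $p=(p^-,p^+)$, with *tail* $p^-$ and reverse $\bar p$. The *star* $G_v$ consists of a vertex $v$, its neighbours, and the edges at $v$. A *star map* at $v$ is an isomorphism $G_v\to G'_{v'}$ sending $v$ to $v'$. A *covering* is a surjective graph morphism that restricts to a star map at every vertex. Over a connected base all fibres have the same size, the *degree*. The *universal cover* of a connected graph is the tree that covers it.

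**Definition 2.2.** The *stable colouring* is the coarsest partition of the vertices in which vertices of one class have equally many neighbours in each class. To *mark* some vertices is to give each its own colour before refining. The core of a universal cover $T$ is the union of its bi-infinite paths.

*Remark 2.3.* The core is a union of colour classes. Cores and stable colourings pull back along coverings, so having a fork depends only on the universal cover. Two connected graphs are indistinguishable by colour refinement exactly when they have the same order and the same universal cover [3].

**Definition 2.4.** The *$k$-pebble game* is played on two graphs of equal order with $k$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection $\theta$ between the vertex sets, and Spoiler places the pair on some $v$ and $\theta(v)$. Duplicator wins if the pebbles always define an isomorphism of induced subgraphs. We write $H\equiv_kH'$ if she wins with $k+1$ pebbles. The test $k$-WL *identifies* $H$ if $H'\equiv_kH$ implies $H'\cong H$. The least such $k$ is the *WL dimension* of $H$.

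The relation $H\equiv_kH'$ holds exactly when $k$-WL does not distinguish the graphs, and exactly when they satisfy the same sentences of first order logic with counting quantifiers and $k+1$ variables [7, 13]. It is also equivalent to having equally many homomorphisms from each graph of treewidth at most $k$ [10]. With this numbering, $1$-WL is colour refinement and $k$-WL is the "folklore" test of the GNN literature.

### 2.2 Lemmas and Proofs

We first deal with graphs that have no fork.

**Lemma 2.5.** *Let $H$ be connected with non-empty core. If after marking $j$ vertices every core vertex has a unique stable colour, then $(j+1)$-WL identifies $H$.*

*Proof.* Let $H'\equiv_{j+1}H$. Leaving $j$ pebbles on the marks gives a marking of $H'$ that colour refinement cannot distinguish from that of $H$. Send each core vertex of $H$ to the vertex of $H'$ with its colour. Extend this map outwards along the trees hanging from the core, using colour preserving star maps. We get a covering of a component of $H'$, of degree one because core colours are unique. The orders are equal, so it is an isomorphism. ∎

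**Lemma 2.6.** *A connected graph $H$ without a fork is identified by $2$-WL.*

*Proof.* Suppose some vertex has core degree at least three, and mark it. We show that all core vertices get unique colours, working outwards along a spanning tree of the core. Let $z$ have a unique colour. If its core degree is at least three, its core neighbours have distinct colours because $z$ is not a fork. If its core degree is two, they have distinct colours because its parent's colour is unique. In both cases these colours are unique in $H$, so Lemma 2.5 applies.

Otherwise the core is empty or a cycle. Any $H'\equiv_2H$ is connected and has the same order and universal cover $T$. If the core is empty, then $H'\cong T\cong H$. If it is a cycle, then $T$ is a line carrying a periodic sequence of finite trees, and both graphs are quotients of $T$ by translations. The order determines the translation length, so $H'\cong H$. ∎

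The next lemma realises a fork by a symmetry of a finite graph. The difficulty is that an involution must fix both halves of an edge or neither, so the local swaps have to balance globally.

**Lemma 2.7.** *Let $G$ be connected, and let $u_1,u_2$ be distinct neighbours of $v$ with the same stable colour. There are a finite connected cover $M_0$ of $G$, a vertex $v_0$ over $v$, and an involution $\sigma\in\mathrm{Aut}(M_0)$ that fixes $v_0$, swaps its neighbours over $u_1$ and $u_2$, and fixes its other neighbours.*

*Proof.* For a vertex $a$, let $N(a)$ be the size of its colour class, and let $B(a)$ be the number of colour preserving star maps $G_a\to G_a$. For a dart $p$ with tail $a$, let $r(p)$ be the number of neighbours of $a$ coloured like $p^+$. Then $m(p)=N(a)r(p)$ counts the darts coloured like $p$, so $m(p)=m(\bar p)$.

Fix a large integer $K$, and then a much larger, sufficiently divisible integer $W$. For each colour preserving star map $s:G_a\to G_b$, create $W/(N(a)B(a))$ vertices, the *copies* of $s$. We choose $W$ so that these numbers are even. Give each copy one half-edge labelled $(p,s(p))$ for every dart $p$ with tail $a$.

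If $p$ and $q$ are equally coloured darts, then $B(a)/r(p)$ of these star maps send $p$ to $q$. So the label $(p,q)$ occurs $W/m(p)$ times, and the label $(\bar p,\bar q)$ occurs equally often. Any pairing of the half-edges that matches each label $(p,q)$ with $(\bar p,\bar q)$ produces a graph that covers $G$ through the first coordinate.

Choose an involution $\sigma$ of the vertices that sends copies of $s$ to copies of $s^{-1}$. Let it send the half-edge $(p,q)$ at $z$ to the half-edge $(q,p)$ at $\sigma z$. When $s=s^{-1}$ we may prescribe any even number of fixed copies, up to the number available. For each vertex $a$ of $G$, let $\sigma$ fix

- $2N(a)$ copies of each transposition of two equally coloured neighbours of $a$;
- enough copies of the identity of $G_a$ to make $2K-2N(a)$ fixed vertices over $a$ in total;

and no other vertices. A dart $p$ with tail $a$ is moved by $r(p)-1$ transpositions. Hence the number of fixed half-edges labelled $(p,p)$ is
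$$2K-2N(a)-2N(a)\,(r(p)-1)=2K-2m(p),$$
which is the same for $p$ and $\bar p$.

We can now choose a $\sigma$-invariant pairing. The sets of half-edges labelled $(p,p)$ and $(\bar p,\bar p)$ have equal sizes and equally many fixed points, so there is an equivariant bijection between them. A half-edge labelled $(p,\bar p)$ is paired with its image under $\sigma$. In all other cases the four labels $(p,q),(\bar p,\bar q),(q,p),(\bar q,\bar p)$ are distinct. We pair the first two arbitrarily and transport this pairing by $\sigma$.

Let $v_0$ be a fixed copy of the transposition $(u_1\,u_2)$ at $v$, and let $M_0$ be its component. ∎

We now improve this cover so that it has large girth and stays connected when three suitable edges are cut.

**Lemma 2.8.** *Let $G$ be connected with a fork. There is a constant $C_0$ such that for every $g\ge3$ there are a cover $M$ of $G$ with girth at least $g$ and at most $C_0^g$ vertices, an involution $\sigma\in\mathrm{Aut}(M)$, and darts $e,f$, with the following properties. We have $\sigma f=f$, the darts $f,e,\sigma e$ lie on three distinct edges, and deleting these edges leaves a connected graph $M^\circ$.*

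*Proof.* Apply Lemma 2.7 to a fork $v$ with core neighbours $u_1,u_2,u_3$. Write $M_0=T/\Gamma_0$. Lift $\sigma$ to an automorphism $\tilde\sigma$ of $T$ that fixes a lift $\tilde v$ of $v_0$. It normalises $\Gamma_0$. Its square is a deck transformation with a fixed vertex, so $\tilde\sigma^2=1$.

Let $\tilde f$ be the dart at $\tilde v$ over $vu_3$. Walk in the core from $\tilde v$ in the direction of $u_1$, up to the next vertex of core degree at least three. Let $\tilde e$ be one of the core darts continuing from there. Deleting the edges $\tilde f,\tilde e,\tilde\sigma\tilde e$ splits the core of $T$ into four infinite components. Choose a finite subtree $S$ of the core that contains these edges and has at least two leaves in each component.

The core of $M_0$ is connected, has minimum degree at least two, and is not a cycle. In such a graph a non-backtracking walk leads from any dart to any other [16]. We can therefore link the four parts of $S$ in a chain by three new paths between distinct leaves, and extend $S\to M_0$ to a locally injective morphism on the resulting graph.

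A locally injective morphism extends to a finite covering: pad the fibres to equal size, and complete the partial matching over each edge (Hall's theorem, in the form given in [24]). Let $M_1=T/\Gamma_1$ be the component containing $S$, where $\Gamma_1\le\Gamma_0$ and $T\to M_1$ is the identity on $S$. In $M_1$, each of the three edges lies on a cycle that avoids the other two.

For the girth we follow Margulis [19]. Take the free basis of $\Gamma_1$ given by a spanning tree of $M_1$, and embed $\Gamma_1$ in $SL_2(\mathbb Z)$. Words of length less than $g$ have entries of absolute value at most $c^g$, for some integer $c$. So the kernel $\Gamma_2$ of reduction modulo $c^g+2$ contains no non-trivial word of that length. Since $\Gamma_2$ is normal in $\Gamma_1$, the graph $T/\Gamma_2$ has girth at least $g$. The index of $\Gamma_2$ in $\Gamma_1$ is at most $(c^g+2)^4$.

Put $\Lambda=\Gamma_2\cap\tilde\sigma\Gamma_2\tilde\sigma$ and $M=T/\Lambda$. Then $[\Gamma_0:\Lambda]\le[\Gamma_0:\Gamma_2]^2=2^{O(g)}$, and $\tilde\sigma$ descends to $M$. Let $e,f$ be the images of $\tilde e,\tilde f$. The preimage in $M$ of a cycle of $M_1$ is a union of cycles. So each of the three edges again lies on a cycle avoiding the other two, and $M^\circ$ is connected. ∎

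## 3 The ForkCovers construction

Fix a connected graph $G$ with a fork, an integer $g\geq 3$, and the data $M,\sigma,e,f$ of Lemma 2.8. We want to turn a cubic graph $X$ into a cover of $M$. Covers are specified by permutations, so we have to choose a cyclic order at each vertex of $X$. The two possible orders are inverse to each other. If we place one on $e$ and the other on $\sigma e$, the involution hides which one was chosen.

Set $D=3|V(M)|$, $R=D(D+2)$ and $\ell=10DR+1$.

> **Algorithm 1: Generate ForkCovers**
>
> **Input:** a connected cubic graph $X$.
>
> 1. Replace every edge of $X$ by a path with $\ell$ edges. Call the result $Y$.
> 2. Choose a permutation $\rho$ of the darts of $Y$ whose cycles are the sets of darts with a common tail.
> 3. For every dart $h$ of $Y$, create a copy $\{h\}\times M^\circ$.
> 4. For every dart $h$ of $Y$, add the three edges
> $$(h,f^-)(\bar h,f^+),\qquad (h,e^-)(\rho h,e^+),\qquad (h,\sigma e^-)(\rho^{-1}h,\sigma e^+).$$
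>
> **Return** the resulting graph $\Phi(X)$.

The second coordinate is a covering $\Phi(X)\to M$. Since $M^\circ$ and $Y$ are connected, so is $\Phi(X)$. Thus $\Phi(X)$ is a connected cover of $G$ of girth at least $g$, and it has $\ell D|V(X)|=2^{O(g)}|V(X)|$ vertices.

**Theorem 3.1.** *For connected cubic graphs $X,X'$ and every $k\ge2$,*
$$X\cong X'\iff\Phi(X)\cong\Phi(X'),$$
$$X\equiv_{4k+3}X'\implies\Phi(X)\equiv_k\Phi(X')\implies X\equiv_kX'.$$

In particular, isomorphism of connected cubic graphs reduces in linear time to isomorphism of covers of $G$. To separate consecutive levels of the hierarchy we will need to avoid the factor $4$, so we phrase strategies in terms of stars.

**Definition 3.2.** A *$k$-atlas* from $X$ to $X'$ is a non-empty family of sets of at most $k$ star maps from $X$ to $X'$, closed under taking subsets, such that:

1. the maps in any member are restrictions of one injective partial map from $V(X)$ to $V(X')$;
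2. for each member $P$ with $|P|<k$ there are star maps $\psi_x$, one at each $x\in V(X)$, such that $x\mapsto\psi_x(x)$ is a bijection onto $V(X')$ and every $P\cup\{\psi_x\}$ is a member.

Let $\tau:V(\Phi(X))\to V(Y)$ send $(h,u)$ to the tail of $h$. The *block* of $x\in V(X)$ is the subgraph induced on the vertices $z$ with $\mathrm{dist}_Y(\tau z,x)<\ell/2$. Since $\ell$ is odd, the blocks partition the vertices.

**Lemma 3.3.** *If there is a $k$-atlas from $X$ to $X'$, then $\Phi(X)\equiv_{k-1}\Phi(X')$.*

*Proof.* A star map $\psi:X_x\to X'_{x'}$ extends along the subdivided edges to a bijection between the darts that index the two blocks. At vertices of degree two it satisfies $\psi\rho=\rho'\psi$. At $x$ it satisfies either this identity or $\psi\rho=\rho'^{-1}\psi$; in the second case we call it *reversing*. Define
$$\hat\psi(h,u)=\begin{cases}(\psi h,\sigma u)&\text{if $\psi$ is reversing and $h$ has tail $x$,}\\(\psi h,u)&\text{otherwise.}\end{cases}$$
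The involution preserves $M^\circ$ and fixes $f^\pm$. When $\psi$ is reversing and $h$ has tail $x$, the edge $(h,e^-)(\rho h,e^+)$ goes to the edge $(\psi h,\sigma e^-)(\rho'^{-1}\psi h,\sigma e^+)$, and likewise with $e$ and $\sigma e$ exchanged. So $\hat\psi$ is an isomorphism of blocks, and it always satisfies $\hat\psi(h,f^\pm)=(\psi h,f^\pm)$.

The only edges between different blocks are the lifts of $f$ over the middle edges of the subdivided paths. Consider maps at distinct vertices $x,y$ in one member $P$, sending them to $x',y'$. By condition 1, $xy$ is an edge if and only if $x'y'$ is one, and then both maps send the first edge to the second. Hence the maps $\hat\psi$ with $\psi\in P$ combine into an isomorphism of induced subgraphs.

Duplicator maintains a member $P$ with one star map for each pebbled block. When a pair is picked up, she discards any map that is no longer needed and plays the bijection $\bigcup_x\hat\psi_x$ given by condition 2. ∎

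An isomorphism of covers need not respect the copies of $M^\circ$. The long paths solve this problem, because they make $X$ visible in the metric.

**Lemma 3.4.** *The graph $\Phi(X)$ determines $X$ up to isomorphism. For $k\ge2$, if $\Phi(X)\equiv_k\Phi(X')$ then $X\equiv_kX'$.*

*Proof.* Each fibre of $\tau$ is connected and has at most $D$ vertices, so
$$\mathrm{dist}_Y(\tau z,\tau z')\le\mathrm{dist}(z,z')\le D\big(\mathrm{dist}_Y(\tau z,\tau z')+1\big).\tag{1}$$
Let $S(z)$ be the set of vertices at distance exactly $R$ from $z$. For $z'\in S(z)$, let $\nu(z')$ count the vertices of $S(z)$ within distance $2D$ of $z'$. Call $z$ *branching* if $|S(z)|>\min\nu+\max\nu$.

The ball of radius $R$ around $\tau z$ is a tree. Suppose that $z_1,z_2\in S(z)$ and that $\tau z_1$ lies between $\tau z$ and $\tau z_2$ in this tree. A shortest path from $z$ to $z_2$ meets the fibre of $z_1$ at some $w$. Then $\mathrm{dist}(w,z_1)\le D$, so $\mathrm{dist}(z,w)\ge R-D$ and $\mathrm{dist}(w,z_2)\le D$. Hence $\mathrm{dist}(z_1,z_2)\le2D$.

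If $\tau z$ is farther than $R$ from $V(X)$, the ball is a path. Then $S(z)$ is a union of two sets of diameter at most $2D$, and $z$ is not branching. If $\tau z\in V(X)$, then $S(z)$ splits into three non-empty sets of diameter at most $2D$, one for each direction. By (1) they lie over points at distance at least $D+1$ from $\tau z$, so they are more than $2D$ apart. On each of them $\nu$ equals its size, so $z$ is branching.

The branching vertices therefore form one *cluster* for each $x\in V(X)$. It contains $\tau^{-1}(x)$ and lies over the ball of radius $R$ around $x$. By (1), two branching vertices are in the same cluster exactly when their distance is at most $D(2R+1)$, a number smaller than $\ell-2R$. Two distinct vertices of $X$ are adjacent exactly when their clusters are joined by a path with no branching vertex in its interior. This recovers $X$.

Each cluster is determined inside its block, since $2R+2D<\ell/2$. All blocks are isomorphic, so all clusters have the same size $\kappa$, independent of $X$. On graphs of a given order, distances and reachability through a definable set can be expressed with three variables. Hence so can being branching, lying in the same cluster, and lying in adjacent clusters.

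Take a sentence about $X$ with $k+1$ variables. Replace equality and adjacency by these two relations, and replace "at least $t$ vertices" by "at least $\kappa t$ branching vertices". The result has $k+1$ variables, and it holds in $\Phi(X)$ exactly when the original holds in $X$. ∎

*Proof of Theorem 3.1.* The star maps $\psi$ of an isomorphism $X\to X'$ give an isomorphism $\bigcup\hat\psi$ of covers. Now let $X\equiv_{4k+3}X'$. Consider the sets of at most $k+1$ star maps whose union is a winning position in the $(4k+4)$-pebble game. They form a $(k+1)$-atlas: for condition 2, take Duplicator's bijection and let Spoiler pebble $x$ and then its three neighbours. Lemmas 3.3 and 3.4 complete the proof. ∎

**Corollary 3.5.** *For every $k\ge2$, two connected covers of $G$ are distinguished by $k$-WL but not by $(k-1)$-WL.*

*Proof.* For $k=2$, apply $\Phi$ to $K_{3,3}$ and the triangular prism, and use Remark 2.3 and Lemma 3.4. For $k\ge3$, Appendix A gives connected cubic graphs $X_0\not\equiv_kX_1$ with a $k$-atlas between them. Apply Lemmas 3.3 and 3.4. ∎

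## 4 An exponential lower bound to the size of $k$-WL equivalence classes

To prove Theorem 1.2 we need many hard cubic graphs, and a way to reach every degree $d$. The first ingredient is proved in Appendix B.

**Lemma 4.1.** *There are $\varepsilon,c>0$ such that for every large $N$ there are connected cubic graphs $X_b$, indexed by $b\in\mathbb F_2^{2N}$, with the following properties. They have a common order at most $cN$, they represent at least $2^{N-1}$ isomorphism types, and there is an $\lfloor\varepsilon N\rfloor$-atlas from $X_0$ to each $X_b$.*

The second ingredient follows Erdős and Sachs [11]. To *switch* two lifts $xy$ and $x'y'$ of the same dart of $G$ is to replace them by $xy'$ and $x'y$. The result is still a cover.

**Lemma 4.2.** *Let $G$ be connected, contain a cycle, and have maximum degree $\Delta$. For every $d>2\Delta^{g+1}$ it has a connected degree $d$ cover of girth at least $g$.*

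*Proof.* Choose a degree $d$ cover whose list of cycle counts, ordered by length, is lexicographically least. Suppose its girth is $t<g$. Take an edge on a cycle of length $t$. By the bound on $d$, some lift of the same dart is at distance more than $g$ from it. Switch the two. A new cycle either contains an old path between the two edges or has length at least $2t$. We have destroyed a cycle of length $t$ and created none of length at most $t$, a contradiction.

Finally, merge the components by switching lifts of a dart that lies on a cycle of $G$. These lifts are not bridges, and no cycle shorter than $g$ is created. ∎

*Proof of Theorem 1.2.* Choose $C_1$ such that $\Phi(X_b)$ has degree at most $C_1^gN$ over $G$. Put $N=\lfloor d/(2C_1^g)\rfloor$. If $C$ is large and $d\ge C^g$, then $N\ge\sqrt d$. Moreover, the missing degree is at least $d/2$, so Lemma 4.2 gives a connected cover $Q$ of girth at least $g$ such that $\Phi(X_b)\sqcup Q$ has degree exactly $d$.

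Fix a lift $f_0$ of $f$ inside the block of some $x\in V(X_0)$, and a dart of $Q$ with the same image in $G$. For each $b$, choose a star map $\psi_b$ at $x$ with $\{\psi_b\}$ in the atlas from $X_0$ to $X_b$. Then $\hat\psi_b(f_0)$ is also a lift of $f$. Switch it with the chosen dart of $Q$, and call the result $H_b$. Lifts of $f$ are not bridges, so $H_b$ is a connected degree $d$ cover of girth at least $g$.

Let $H$ be obtained in the same way from $\Phi(X_0)$ and $f_0$. On $H$ and $H_b$, Duplicator plays the identity on $Q$. Elsewhere she follows Lemma 3.3, keeping $\psi_b$ in her member of the atlas throughout. This costs one pair of pebbles, so all the $H_b$ are indistinguishable by $(\lfloor\varepsilon N\rfloor-2)$-WL.

We recover $\Phi(X_b)$ from $H_b$ by deleting two edges, choosing one of at most three components, and joining its two exposed vertices. There are at most $2(d|E(G)|)^2$ ways to do this. By Theorem 3.1, the graphs $H_b$ represent at least
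$$\frac{2^{N-1}}{2(d|E(G)|)^2}\ge2^{N/2}$$
isomorphism types. For large $C$, both $N/2$ and $\lfloor\varepsilon N\rfloor-2$ are at least $\lceil d/C^g\rceil$. This proves the first statement.

For the second, let $H$ be a connected cover with $n$ vertices and girth at least $g$. By enlarging $C$ we may assume that $g$ is large. Put $t=\lfloor(g-1)/4\rfloor$. A non-backtracking walk in the core meets a vertex of core degree at least three once in every $|V(G)|$ steps. So each core direction at a core vertex $z$ leads to at least $\lambda=2^{\Omega(g)}$ core vertices within distance $t$.

Mark each core vertex independently with probability $\lambda^{-1/2}$. Then also mark each core vertex that does not have marks within distance $t$ in two different directions. The expected number of marks is at most
$$n\big(\lambda^{-1/2}+2e^{-\sqrt\lambda}\big)\le3n/\sqrt\lambda.$$
Every unmarked core vertex lies on a path of length at most $2t<g/2$ between two marks. This is the unique shortest path between them, so the vertex is determined by its distances to the marks and has a unique stable colour. By Lemma 2.5, the dimension is at most one more than the number of marks, hence at most $6n/\sqrt\lambda$. ∎

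*Proof of Theorem 1.1.* The automorphism $\tilde\sigma$ in Lemma 2.8 shows that (a) implies (b). Assume (b). The fixed core vertices form a proper subtree of the core that contains an edge. So some fixed vertex has both a fixed core neighbour and a moved core neighbour $u$. As $u$ and its image have the same colour, this vertex lies over a fork, and (a) holds.

Corollary 3.5 and Theorem 1.2 show that (a) implies (d) and (e). Each of (d) and (e) implies (c). Finally, (c) implies (a) by Remark 2.3 and Lemma 2.6. ∎

At dimension one, equivalence classes can be super-exponential [3]. At linear dimension they cannot, so for fixed $g$ the count in Theorem 1.2 is optimal up to the constant in the exponent.

**Proposition 4.3.** *Let $H$ be connected, with $n$ vertices and maximum degree $\Delta\ge2$. Let $k\ge2$ and $t=\lceil n/(k-1)\rceil$. At most $\Delta^{(2t+1)\Delta n}$ isomorphism types of graphs $H'$ satisfy $H'\equiv_kH$.*

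*Proof.* Mark a maximal set of vertices at pairwise distance more than $2t$. Their balls of radius $t$ are disjoint, so there are at most $k-1$ marks. Each stable colour class lies within distance $2t$ of one mark, so it has at most $\Delta^{2t+1}$ vertices. As in Lemma 2.5, every $H'\equiv_kH$ has a marking with the same class sizes and neighbour counts. Identify the vertex sets class by class. Then $H'$ is specified by choosing, for each vertex, at most $\Delta$ neighbours from prescribed classes. ∎

## 5 Conclusion

The universal cover determines what message passing can see. We have shown that it also decides whether the WL hierarchy collapses on the graphs it covers. Without a fork, dimension two suffices. With a fork, the covers encode all cubic graphs, separate every level, and require linear dimension.

Algorithm 1 therefore yields hard instances for any architecture bounded by a fixed level of the hierarchy, over any base with a fork and with any lower bound on the girth. Our constants are large, and we have not tested the construction experimentally. We also leave open whether, for a fixed $k\ge2$, a $k$-WL class of covers can be super-exponential.

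## Appendix A: An atlas for CFI graphs

We restate the arguments of [7, 9, 22] in terms of atlases. A *cap* is a $K_4$ with one edge subdivided. It is attached to a vertex by a new edge from its subdivision vertex.

**Lemma A.1.** *For every $k\ge3$ there are connected cubic graphs $X_0\not\equiv_kX_1$ with a $k$-atlas from $X_0$ to $X_1$.*

*Proof.* There is a connected cubic graph $B$ of treewidth exactly $k$. To get one, delete edges from a large hexagonal grid until its treewidth is $k$, keep a component of that treewidth, and attach caps until it is cubic.

Fix $u_0\in V(B)$, and write $E(u)$ for the set of edges at $u$. Over each $u\in V(B)$, the graph $X_i$ has

- a vertex $(u,\xi)$ for each $\xi\in\mathbb F_2^{E(u)}$ whose coordinate sum is $i$ if $u=u_0$, and $0$ otherwise;
- a vertex $(u,\eta,a)$ for each $\eta\in E(u)$ and $a\in\mathbb F_2$.

Join $(u,\xi)$ to $(u,\eta,\xi_\eta)$ for each $\eta\in E(u)$. Join $(u,\eta,a)$ to $(u',\eta,a)$ when $\eta=uu'$. Both graphs are connected and cubic.

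They project onto the graph $F$ obtained by subdividing each edge of $B$ twice, which has treewidth $k$. The lifts to $X_i$ of a homomorphism $F\to F$ are the solutions of a linear system. Its left side does not depend on $i$, and its right side is zero for $i=0$. So there are at least as many lifts to $X_0$ as to $X_1$. The identity lifts to $X_0$, but not to $X_1$, where the parity conditions sum to $0=1$. Hence $F$ has more homomorphisms to $X_0$ than to $X_1$, and $X_0\not\equiv_kX_1$.

Since $B$ has treewidth $k$, we can assign to each set $U$ of at most $k$ vertices a component $\beta(U)$ of $B-U$, so that $\beta(U')\subseteq\beta(U)$ whenever $U\subseteq U'$ [23]. A walk in $B$ from $u_0$ to $w$ defines a vector in $\mathbb F_2^{E(B)}$. Adding this vector is an isomorphism from $X_0$ to $X_1$, once the vertices $(w,\xi)$ are deleted from both.

Let $P$ be a set of at most $k$ star maps, and let $U$ be the set of vertices of $B$ under their centres. Declare $P$ a member if its maps are induced by one walk from $u_0$ that ends in $\beta(U)$. This family is closed under subsets and satisfies condition 1. If $|P|<k$, then for each $u\in V(B)$ prolong the walk inside $\beta(U)$ until it ends in $\beta(U\cup\{u\})$. The prolongation uses no edge at $U$, so the walk still induces $P$. It also induces star maps at all vertices over $u$, sending these vertices bijectively to those of $X_1$ over $u$. This gives condition 2. ∎

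## Appendix B: Exponentially many hard cubic graphs

The linear algebra below is the usual expansion argument [2, 6].

*Proof of Lemma 4.1.* **The linear system.** Choose $2N$ independent uniform triples from $N$ variables. The probability that some $s\le\delta N$ of them involve at most $7s/4$ variables is at most
$$\sum_{1\le s\le\delta N}\binom{2N}{s}\binom{N}{\lfloor7s/4\rfloor}\Big(\frac{7s}{4N}\Big)^{3s}\le\sum_{s\ge1}\big(c'\delta^{1/4}\big)^s,$$
where $c'$ is an absolute constant. This is less than $1$ for a small fixed $\delta$. Fix a choice where the event fails, discard unused variables, and let $A$ be the incidence matrix over $\mathbb F_2$. In any $s\le\delta N$ rows, at least $2\cdot7s/4-3s=s/2$ variables occur exactly once. So the sum of these rows has support of size at least $s/2$.

Let $w=\lfloor\delta N/4\rfloor$ and fix $b$. For a set $U$ of at most $w$ variables, let $\mathcal S_U$ consist of the sets of at most $2w$ rows whose sum is supported in $U$. The symmetric difference of two such sets has at most $4w\le\delta N$ rows, and hence at most $2|U|\le2w$ rows. So $\mathcal S_U$ is a vector space. Summing rows embeds it as a subspace $W_U\subseteq\mathbb F_2^U$, on which $b$ defines a linear functional.

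Call an assignment to $U$ *good* if, viewed as a functional on $\mathbb F_2^U$, it extends this one. A good assignment satisfies every equation of $A\xi=b$ whose variables lie in $U$. If $U\subseteq U'$ and $|U'|\le w$, then $W_U=W_{U'}\cap\mathbb F_2^U$. So good assignments restrict to good assignments, and every good assignment to $U$ extends to one on $U'$. The empty assignment is good.

**The graphs.** Build a connected, triangle-free graph $Z_b$ of maximum degree three as follows.

1. Take a path, the *spine*, with one vertex $s_v$ for each variable $v$. Subdivide each of its edges once, and attach a leaf to each subdivision vertex.
2. Join $s_v$ to a new vertex $o_v$. Suppose $v$ occurs $t_v$ times. For each $a\in\mathbb F_2$, add a path $o_v,(v,a,1),\dots,(v,a,t_v)$ and subdivide each of its edges once.
3. Join each $(v,a,i)$ to a new vertex, its *port*.
4. For each equation of $A\xi=b$, add one vertex for each of its four solutions. Join it to the three ports that record its values at these three occurrences.

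Attach caps to $Z_b$ to obtain a cubic graph $X_b$. Its order is $O(N)$ and does not depend on $b$. The caps consist of the vertices on triangles and their neighbours, so $X_b$ determines $Z_b$.

The leaves of $Z_b$ identify the spine, so an isomorphism $Z_b\to Z_{b'}$ either fixes the spine or reverses it. Suppose it fixes the spine. Ports have degree three, while the subdivision vertices of step 2 have degree two. So the isomorphism sends $(v,a,i)$ to $(v,a+\xi_v,i)$ for some vector $\xi$, and step 4 forces $A\xi=b+b'$. Each isomorphism type therefore meets at most two cosets of the image of $A$. There are at least $2^N$ cosets, hence at least $2^{N-1}$ types.

**The atlas.** The values recorded in any star of $X_0$ concern at most three variables, where a cap records the same values as the vertex it is attached to. Adding a good assignment to the recorded values gives a partial isomorphism from $X_0$ to $X_b$. Declare a set of at most $\lfloor w/3\rfloor$ star maps a member if its maps are induced by one good assignment to the variables they concern. This family is closed under subsets and satisfies condition 1.

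For condition 2, group together the vertices that differ only in their recorded values. The stars in one group concern the same variables. Extending the current assignment to these variables gives star maps at all vertices of the group, and sends the group bijectively onto its counterpart in $X_b$. ∎
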